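# Near-Optimal Labelled-CNF Preprocessing for MaxSAT with Small Correction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a labelled CNF (LCNF) formula, each clause carries a set of labels and disappears when any of them is removed. Labelled resolution and subsumption are sound for MaxSAT because they preserve minimal correction sets (MCSes). We ask how few labelled clauses suffice to preserve all MCSes of size at most $k$, for an input with $m$ soft constraints and any number of hard ones. The output may use new variables and label-sets of any size, and its clauses have at most three literals. On 2-CNF inputs, resolution and clause elimination can be forced to leave $\Omega(m)$ clauses, already for $k=2$. We show that $2^{O(k^4\log k)}\log^3 m$ clauses suffice, and that a randomised fixed-parameter algorithm finds them. We then determine the answer, up to polylogarithmic factors, for every finite Boolean constraint language and every sufficiently large fixed $k$. It is polylogarithmic, or $m^{r-2}$ for a width $r$ determined by the language, or $m^{k-1}$. All lower bounds are unconditional.

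## 1 Introduction

Belov, Morgado and Marques-Silva [6] showed that the main preprocessing rules of SAT become sound for MaxSAT once the instance is written as a labelled CNF (LCNF) formula. Each soft clause receives a label, a resolvent inherits the labels of its parents, and the solver pays for labels instead of clauses. Their rules preserve the minimal correction sets (MCSes), and so are correct for every choice of weights. Later preprocessors add many further rules [11].

Progress in [6] is measured by the number of labelled clauses, while the label-sets are allowed to grow. A footnote there assumes that they stay polynomial in the number of clauses. We drop this assumption and ask how much of a formula can be moved into its label-sets. Specifically, given $m$ soft constraints and a bound $k$, how few labelled clauses, each with at most three literals, can have the same MCSes of size at most $k$?

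To our knowledge this question has not been studied. The kernel for Almost 2-SAT [15] preserves the answer to one unweighted decision problem. The compressions of [12] are for one given weight function, and are measured in the number of variables. The closest results concern failures in graphs: linear-size subgraphs that preserve reachability [5], connectivity labels for undirected graphs [10], and the directed cut oracle of Ahi et al. [2], which is based on flow-augmentation [13]. We use ideas from each of these.

The paper has three contributions. First, we exhibit 2-CNF formulas on which every combination of resolution and clause elimination leaves $\Omega(m)$ labelled clauses, even for $k=2$. Second, we show that with new variables every 2-CNF formula can be reduced to $O_k(\log^3 m)$ labelled clauses. Third, we classify all finite Boolean constraint languages. For fixed $k$, the optimal size is:

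- polylogarithmic for bijunctive and affine languages and a few degenerate ones;
- $m^{r-2}$ for the remaining implicative hitting set languages of width $r$, provided $k\ge r$;
- $m^{k-1}$ for all other languages, provided $k\ge2$.

The last two bounds are tight up to polylogarithmic factors. We also determine the languages for which size polynomial in $k$ and $\log m$ is possible. The bounds count clauses, so writing out the label-sets may cost a further factor of $m$.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and assume $2\le k\le m$. The symbol $f(k)$ stands for a bound of the form $2^{O(k^4\log k)}$. Hidden constants may depend on the constraint language, and those in $O_k$ and $\Omega_k$ also on $k$. We call an object *constructible* if, for any fixed $c$, a randomised algorithm finds it with probability at least $1-m^{-c}$, in time $f(k)$ times a polynomial in the input length.

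**Labelled CNFs.** Following [6], a *labelled clause* $C^L$ is a clause $C$ together with a set $L\subseteq[m]$. An *LCNF* $\Phi$ is a finite set of labelled clauses, and its *size* $|\Phi|$ is their number. It is *ternary* if every clause has at most three literals. Clauses with $L=\emptyset$ are *hard*. For $R\subseteq[m]$ let
$$\Phi-R=\{C^L\in\Phi : L\cap R=\emptyset\},\qquad \Phi|_R=\{C^L\in\Phi: L\subseteq R\}.$$
The set $R$ is a *correction set* if $\Phi-R$ is satisfiable, and a *core* if $\Phi|_R$ is unsatisfiable. An *MCS* is an inclusion-minimal correction set. The correction sets are exactly the sets that meet every minimal core.

**Constraint languages.** A *language* $\Gamma$ is a finite set of non-empty Boolean relations. A *$\Gamma$-formula* $F$ is a list of constraints, each applying a relation of $\Gamma$ to variables that need not be distinct. At most $m$ constraints are soft, and they have distinct labels in $[m]$. The others are hard, and are assumed to be jointly satisfiable.

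We identify $F$ with the LCNF obtained by writing each constraint as a fixed set of clauses, which inherit its label. For a constant $d$ this LCNF is *$d$-sparse*: each clause has at most one label, and each label is on at most $d$ clauses.

A language is *0-valid* (*1-valid*) if all its relations contain the all-0 (all-1) tuple. Its *dual* is obtained by exchanging 0 and 1. A clause is *negative* if all its literals are. We call $\Gamma$

- *bijunctive* if its relations are conjunctions of clauses with at most two literals;
- *affine* if its relations are conjunctions of linear equations over $\mathbb F_2$;
- *flat* if, in $\Gamma$ or in its dual, all relations are conjunctions of positive units and negative clauses;
- *IHSB* (implicative hitting set, bounded) if, in $\Gamma$ or in its dual, all relations are conjunctions of positive units, implications $x\to y$ and negative clauses.

The *width* of an IHSB language is the least $r$ such that negative clauses with at most $r$ literals suffice.

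A *polymorphism* of $\Gamma$ is an operation that, applied coordinatewise, preserves all its relations. We need two classical facts (see [7, 9]).

**(P1)** A relation preserved by all polymorphisms of $\Gamma$ is a projection of a conjunction of $\Gamma$-constraints and equalities. We may therefore use it as a hard constraint, since hard equalities can be removed by identifying variables.

**(P2)** Suppose that $\Gamma$ is not 0-valid, 1-valid, bijunctive, affine or IHSB. Then its polymorphisms are just the projections, or are generated by one of $\wedge$, $\vee$, $\neg$. This is read off Post's lattice.

**Cuts and 2-CNFs.** Digraphs may have parallel arcs. An *$s$–$t$ cut* is a set of arcs meeting every path from $s$ to $t$. We use the following results.

**(FA)** [13, Theorem 1.1] Given a digraph, vertices $s,t$ and an integer $K$, a randomised polynomial-time algorithm adds arcs of infinite capacity with the following guarantee. Each inclusion-minimal $s$–$t$ cut with at most $K$ arcs is, with probability $2^{-O(K^4\log K)}$, a minimum $s$–$t$ cut of the new graph. We replace each added arc by $K+1$ ordinary parallel arcs, which does not affect this guarantee.

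**(A2)** [18] Given a 2-CNF formula and $K$, one can find at most $K$ clauses whose deletion makes it satisfiable, or decide that this is impossible, in time $15^K$ times a polynomial.

**(IG)** [4] The *implication graph* of a 2-CNF formula has arcs $\neg a\to b$ and $\neg b\to a$ for each clause $(a\vee b)$, where a unit $(a)$ is read as $(a\vee a)$. The formula is unsatisfiable if and only if some strong component contains a literal and its negation.

## 3 Labelled CNFs and small correction sets

We begin with the requirement on the preprocessor.

**Definition 1.** Two LCNFs are *$k$-equivalent* if they have the same MCSes of size at most $k$, or, equivalently, the same correction sets of size at most $k$. Let $\mathrm{size}_\Gamma(m,k)$ be the least $s$ such that every $\Gamma$-formula with at most $m$ soft constraints is $k$-equivalent to a ternary LCNF of size at most $s$.

Suppose that $\Psi$ is $k$-equivalent to $F$. Take any positive integer weights for which the optimum of $F$ is at most $k$. A set of cost at most $k$ has at most $k$ labels, so $F$ and $\Psi$ have the same minimum-cost MCSes. Given such an MCS $R$, any model of $F-R$ is a MaxSAT solution of $F$. For the classes defined in Section 2, a model can be found in polynomial time. Thus a single $\Psi$ serves all these weight functions.

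The following formulas will be used several times.

**Example 1.** Let $r,n\ge2$. Let $W$ be a largest set of vectors in $[n]^r$ having the same coordinate sum. Then $|W|\ge n^{r-1}/r$ and $(1,\dots,1)\notin W$. For $S\subseteq W$, the formula $F_S$ consists of

- the hard units $(x_{i,0})$, for $i\in[r]$;
- the soft clauses $(x_{i,j-1}\to x_{i,j})$ with label $(i,j)$, for $i\in[r]$ and $j\in[n]$;
- the hard clauses $(\neg x_{1,p_1-1}\vee\dots\vee\neg x_{r,p_r-1})$, for $p\in S$.

For $q\in[n]^r$ let $R_q=\{(i,q_i):i\in[r]\}$, and let $\tau_q$ set $x_{i,j}=1$ exactly when $j<q_i$. Once $R_q$ is removed, $\tau_q$ is the least model of the units and the remaining implications. Hence
$$R_q\text{ is a correction set of }F_S\iff \tau_q\text{ satisfies }F_S-R_q\iff\text{no }p\in S\text{ has }p\le q. \tag{1}$$
In particular, the hard clauses are satisfiable.

### 3.1 Resolution and clause elimination

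Call $C^L$ *entailed* by $F$ if every model of $F|_L$ satisfies $C$. The clauses of $F$ are entailed. So is a resolvent of entailed clauses, labelled by the union of their label-sets. Thus variable elimination, self-subsuming resolution and every clause elimination procedure produce only entailed clauses. A core, written as a labelled empty clause, is entailed too.

**Proposition 1.** *If $\Psi$ is $r$-equivalent to $F_W$ and consists of clauses entailed by $F_W$, then $|\Psi|\ge|W|$.*

*Proof.* Extend each $\tau_q$ by 0 to any further variables of $\Psi$. For $p\in W$ the formula $\Psi-R_p$ is unsatisfiable. So $\tau_p$ falsifies some $C^L\in\Psi$ with $L\cap R_p=\emptyset$.

Suppose that the same $C^L$ serves $p\ne p'$, and let $q$ be their coordinatewise minimum. Its coordinate sum is smaller than that of the vectors in $W$, so $\tau_q$ satisfies $F_W-R_q$ by (1). Since $R_q\subseteq R_p\cup R_{p'}$ is disjoint from $L$, the assignment $\tau_q$ satisfies $F_W|_L$, and hence $C$. But on each variable $\tau_q$ agrees with $\tau_p$ or with $\tau_{p'}$, so it falsifies every literal of $C$. This is a contradiction. ∎

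For $r=2$ we have $W=\{p:p_1+p_2=n+1\}$. So $F_W$ is a 2-CNF formula with $m=2n$ soft clauses that needs $m/2$ entailed clauses. Yet, by (1), deciding whether $R_q$ is a correction set only requires testing $q_1+q_2\le n$. This suggests storing the binary digits of $j$ in the label-sets that contain $(i,j)$, and using the hard clauses as an adder.

### 3.2 From sketches to labelled CNFs

The next definition is the usual notion of a fault-tolerant labelling scheme (cf. [10]), with the decoder included in the cost. We say "sketch" because "label" is already in use.

**Definition 2.** A *sketch* of a family $\mathcal P$ of subsets of $[m]$ consists of strings $c_0,\dots,c_m\in\{0,1\}^b$ and a circuit $D$ of fan-in two such that, for all $\ell_1,\dots,\ell_k\in\{0,\dots,m\}$,
$$D(c_{\ell_1},\dots,c_{\ell_k})=1\iff\{\ell_1,\dots,\ell_k\}\setminus\{0\}\in\mathcal P.$$
Its *size* is $b$ plus the number of gates of $D$. A sketch of a formula is a sketch of its family of correction sets.

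A Boolean combination of families is sketched by concatenating the strings and combining the circuits.

**Proposition 2.** *If $F$ has a sketch of size $\sigma$, then there is a ternary LCNF $\Psi$ of size $O(k^4(\sigma+\log m)\log m)$ whose correction sets are those of $F$ together with all sets of more than $k$ labels. It is constructible from the sketch.*

*Proof.* Append $\ell$ in binary to $c_\ell$, so that the strings are distinct, and let $b$ be their new length. We separate the removed labels by colour-coding [3]. A random map $[m]\to[k^2]$ is injective on a given set of at most $k$ labels with probability at least $1/2$. So, with the required probability, a family $\mathcal H$ of $O(k\log m)$ random maps contains an injective map for every such set.

For $h\in\mathcal H$ we build an LCNF $\Psi_h$ on its own variables. For $i\in[k^2]$, $j\in[b]$ and $a\in\{0,1\}$, it has the unit clause $(\neg z_{i,j,a})$ with label-set
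$$\{\ell\in[m]: h(\ell)=i,\ c_\ell[j]=a\}.$$
Call a string $u\in\{0,1\}^b$ *displayed* if there is an $i$ such that $z_{i,j,u[j]}=1$ for all $j$. The other clauses of $\Psi_h$ are hard. They form the Tseitin encoding of a circuit, over the $z$-variables and $k$ strings of new variables $u_1,\dots,u_k$, which asserts that at least one of the following holds:

1. $z_{i,j,0}=z_{i,j,1}=1$ for some $i,j$;
2. more than $k$ values of $i$ satisfy $z_{i,1,0}\vee z_{i,1,1}$;
3. every $u_t$ is displayed or equals $c_0$, and $D(u_1,\dots,u_k)=1$.

This takes $O(k^3b+\sigma)$ ternary clauses.

All three conditions are monotone in the $z$-variables. In testing $\Psi_h-R$ we may therefore set $z_{i,j,a}=1$ exactly when its unit clause has been removed. If $h$ is not injective on $R$, condition 1 holds, because the strings are distinct. If $h$ is injective on $R$ and $|R|>k$, condition 2 holds.

In the remaining case conditions 1 and 2 fail, and the displayed strings are exactly the $c_\ell$ with $\ell\in R$. Condition 3 can then be met if and only if some subset of $R$ is a correction set of $F$, that is, if and only if $R$ is one. Hence $\Psi=\bigcup_{h\in\mathcal H}\Psi_h$ has the stated correction sets. ∎

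### 3.3 Formulas in 2-CNF

We first sketch directed cuts. Ahi et al. [2] use flow-augmentation to obtain a centralised oracle for this problem. We need a form that reads only the strings of the removed labels. It rests on the fact that minimum cuts are described by pairwise conditions, which goes back to Picard and Queyranne [16].

**Proposition 3.** *Let $d$ be a constant and let $G$ be a digraph with vertices $s\ne t$. Suppose that each arc has at most one label from $[m]$, and each label is on at most $d$ arcs. The family of sets $R$ whose arcs form an $s$–$t$ cut has a constructible sketch of size $f(k)\log^2m$.*

*Proof.* We may assume that $G$ has an $s$–$t$ path, since otherwise a constant circuit suffices. Put $K=dk$. At most $(dm+1)^K$ minimal cuts consist of at most $K$ labelled arcs. Run (FA) independently $f(k)\log m$ times, leaving the added arcs unlabelled. By a union bound, with the required probability each of these cuts is a minimum cut in one of the resulting graphs. Discard the graphs whose minimum cut has more than $K$ arcs.

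Fix a remaining graph $G'$, with minimum cut size $\lambda$. Choose arc-disjoint $s$–$t$ paths $P_1,\dots,P_\lambda$, and let $H$ be $G'$ without their arcs. For an arc $e$ on $P_i$, let $B(e)$ be the set of vertices of $P_i$ from $s$ to the tail of $e$. Let $A(e)$ be the set of vertices of $P_i$ from the head of $e$ to $t$.

We claim that arcs $e_1\in P_1,\dots,e_\lambda\in P_\lambda$ form a cut of $G'$ if and only if
$$\text{for all }i,j,\ H\text{ has no path, even of length 0, from }B(e_i)\text{ to }A(e_j). \tag{2}$$
Such a path extends along $P_i$ and $P_j$ to an $s$–$t$ walk that avoids the chosen arcs. Conversely, assume (2), and let $U$ be the set of vertices reachable in $H$ from $\bigcup_iB(e_i)$. Then $s\in U$ and $t\notin U$, and no arc of $H$ leaves $U$. An arc preceding $e_i$ on $P_i$ has its head in $U$, and an arc following $e_i$ has its tail outside $U$. So only chosen arcs leave $U$, which proves the claim.

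Number the labelled arcs of each path in order, starting from 1, and write $\mathrm{pos}(e)$ for the number of $e$. For a labelled arc $e$ on one of the paths and $j\in[\lambda]$, consider the labelled arcs $e'$ of $P_j$ such that $H$ has a path from $B(e)$ to $A(e')$. They form an initial segment of the labelled arcs of $P_j$. Let $\beta_j(e)$ be its length. For labelled arcs, (2) becomes
$$\mathrm{pos}(e_j)>\beta_j(e_i)\quad\text{for all }i,j. \tag{3}$$

The *record* of a labelled arc $e$ on $P_i$ is $(i,\mathrm{pos}(e),\beta_1(e),\dots,\beta_\lambda(e))$. It has $O(K\log m)$ bits. Arcs outside the paths have a null record. For each $G'$, the string $c_\ell$ lists the records of the arcs labelled $\ell$, padded to $d$ records with null ones. The string $c_0$ has only null records.

For each $G'$, the circuit tries all $K^\lambda$ sequences of $\lambda$ records from its input. It accepts if, for some $G'$, some sequence lies on $P_1,\dots,P_\lambda$ respectively and satisfies (3). The size of this sketch is $f(k)\log^2m$.

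If the circuit accepts, the arcs of $R$ contain a cut of a supergraph of $G$, and so a cut of $G$. Conversely, if they form a cut of $G$, they contain a minimal cut. This is a minimum cut in some $G'$, where it consists of exactly one arc from each path. So the circuit accepts. ∎

A 2-CNF formula can be contradictory at any of its variables, and we cannot afford a sketch for each. As in the iterative compression algorithm of [18], one known solution confines the contradictions to a few variables.

**Proposition 4.** *For constant $d$, every $d$-sparse LCNF $\Phi$ whose clauses have one or two literals has a constructible sketch of size $f(k)\log^2m$. Its hard clauses need not be satisfiable.*

*Proof.* Ignoring labels, use (A2) to find a set $Y$ of at most $dk$ clauses, hard or soft, whose deletion makes $\Phi$ satisfiable. If there is none, then $\Phi$ has no correction set of size at most $k$, and a constant circuit suffices.

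Let $G$ be the implication graph of $\Phi$, with each arc carrying the label of its clause. We claim that $\Phi-R$ is unsatisfiable if and only if, for some variable $x$ of $Y$, the literals $x$ and $\neg x$ reach each other once the arcs of $R$ are removed from $G$.

Sufficiency follows from (IG). For necessity, (IG) gives a closed walk through some $y$ and $\neg y$ in the implication graph of $\Phi-R$. The clauses outside $Y$ are satisfiable, so this walk uses an arc of a clause in $Y$. Hence the strong component of $y$ contains a literal $a$ over a variable of $Y$. By contraposition of the implications, $\neg a$ lies in the component of $\neg y$, which is the same component.

The correction sets are thus a Boolean combination of at most $4dk$ families of cuts. Each label is on at most $2d$ arcs, so Proposition 3 applies to all of them. ∎

Propositions 2 and 4 give our first main result.

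**Theorem 1.** *Let $\Gamma$ be bijunctive. Every $\Gamma$-formula has a constructible $k$-equivalent ternary LCNF of size $2^{O(k^4\log k)}\log^3m$. In particular, this holds for 2-CNF formulas with $m$ soft clauses and any number of hard clauses.*

Some dependence on $m$ is unavoidable. In $F_W$ with $r=2$, any two labels $(1,j)$ and $(1,j')$ belong to correction sets of size two with different sets of partners, by (1). In a 2-equivalent LCNF they must therefore occur on different sets of clauses, which requires at least $\log_2(m/2)$ clauses.

## 4 Preprocessing for Boolean constraint languages

We now determine how far Theorem 1 extends.

### 4.1 Upper bounds

If $\Gamma$ is 0-valid or 1-valid, every $\Gamma$-formula is satisfiable, and the empty LCNF suffices. Flat languages are handled by a standard argument for Hitting Set.

**Proposition 5.** *If $\Gamma$ is flat, every $\Gamma$-formula has a constructible $k$-equivalent ternary LCNF of size $k^{O(1)}$.*

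*Proof.* Let $a$ be the largest arity in $\Gamma$. Up to duality, an unsatisfiable set of clauses contains a negative clause together with positive units for all its variables. So minimal cores have at most $a+1$ labels, and can be listed in polynomial time.

Delete cores from the list for as long as this leaves its hitting sets of size at most $k$ unchanged. Each test is a search of depth $k$ and branching $a+1$. For every remaining core, some set of at most $k$ labels misses it and meets all the others. By Bollobás's set-pair inequality [8], at most $\binom{k+a+1}{a+1}$ cores remain. Output one empty clause for each, labelled by that core. ∎

The next proof extends cycle-space sampling [17, 10] from graphs to linear systems.

**Proposition 6.** *If $\Gamma$ is affine, every $\Gamma$-formula has a constructible sketch of size $k^{O(1)}\log m$.*

*Proof.* Write the formula as $Mx=y$ over $\mathbb F_2$, with at most $d$ equations per constraint. Let $e_i$ be the unit vector of equation $i$, and let bars denote classes modulo the column space of $M$. Then $R$ is a correction set if and only if $\bar y$ is spanned by the $\bar e_i$ of the equations of $R$.

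At most $(dm+1)^{dk}$ vectors are sums of $\bar y$ and at most $dk$ vectors $\bar e_i$ of soft equations. A random linear map $\pi$ into $\mathbb F_2^{\,t}$ sends a given non-zero vector to zero with probability $2^{-t}$. For $t=O(k\log m)$, it therefore keeps all the non-zero sums non-zero with the required probability.

Let $c_\ell$ list the vectors $\pi(\bar e_i)$ of constraint $\ell$, padded with zeros, and let $c_0$ be zero. The circuit tests whether its input vectors span $\pi(\bar y)$. Gaussian elimination does this with $O(k^2t)$ gates. ∎

**Proposition 7.** *If $\Gamma$ is IHSB of width $r\ge3$, every $\Gamma$-formula has a constructible sketch of size $f(k)\,m^{r-2}\log^2m$.*

*Proof.* By duality, assume that $F$ consists of positive units, implications and negative clauses with at most $r$ literals. Eliminate by resolution all variables that occur only in hard clauses. This preserves the correction sets and the three types of clauses, and no empty clause arises. It takes polynomial time, since there are only polynomially many clauses of these types. Now $O(m)$ variables remain.

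Let $\Pi$ consist of the positive units and the implications. Write each negative clause as $C\vee\bigvee_{x\in X}\neg x$, where $C$ has one or two literals and $|X|\le r-2$. Put $C$, with the label-set of that clause, into an LCNF $N_X$.

The formula $F-R$ is unsatisfiable exactly when the least model of $\Pi-R$ falsifies a surviving negative clause. This happens if and only if, for some $X$,

- $(\Pi\cup N_X)-R$ is unsatisfiable, and
- $(\Pi\cup\{(\neg x)^\emptyset\})-R$ is unsatisfiable for every $x\in X$.

This is a Boolean combination of $O(m^{r-2})$ families, each covered by Proposition 4. ∎

**Proposition 8.** *Every LCNF has a sketch of size $O_k(m^{k-1})$.*

*Proof.* Let $c_\ell$ contain $\ell$ in binary and a table. For each $(\ell_2,\dots,\ell_k)$, the table says whether $\{\ell,\ell_2,\dots,\ell_k\}\setminus\{0\}$ is a correction set. The circuit is a multiplexer that uses its last $k-1$ arguments to address the table of the first. ∎

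### 4.2 Lower bounds

All lower bounds in this subsection come from counting.

**Proposition 9.** *Among $2^N$ formulas with labels in $[m]$, no two of them $k$-equivalent, there is one for which every $k$-equivalent ternary LCNF has size $\Omega(N/m)$.*

*Proof.* Suppose that size $s$ suffices for all of them. We may assume $s\le N$. There are $2^{2^m}$ families of subsets of $[m]$, so $N\le2^m$. Up to renaming variables, a ternary LCNF of size at most $s$ is described by $O(s(m+\log(s+1)))=O(sm)$ bits. The descriptions must be distinct, so $N=O(sm)$. ∎

A projection of a relation of $\Gamma$ can be used as a single constraint, hard or soft, by placing fresh variables in the other coordinates.

**Proposition 10.** *Let $\Gamma$ be IHSB of width $r\ge3$, and not 0-valid, 1-valid or flat. For every fixed $k\ge r$, $\mathrm{size}_\Gamma(m,k)=\Omega(m^{r-2})$.*

*Proof.* By duality, write each relation with positive units, implications and negative clauses of at most $r$ literals. We find a projection for each of the three types of clauses in Example 1.

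Since $\Gamma$ is not 0-valid, some positive unit occurs. This gives the projection $\{1\}$.

Consider an implication $x\to y$ that occurs. If the projection on $(x,y)$ omits $00$, the implication can be replaced by $(y)$. If it omits $11$, it can be replaced by $(\neg x)$. Since $\Gamma$ is not flat, some projection $\rho$ therefore contains $00$ and $11$ but not $10$.

Finally, shorten every negative clause for as long as its relation still implies it. By the definition of width, a clause with $r$ literals remains. The projection on its variables omits the all-1 tuple and contains every tuple with a single 0. It is closed under $\wedge$, so it is exactly that clause.

Build $F_S$ from these projections, with $n=\lfloor m/r\rfloor$ and with $\rho$ in place of implication. Statement (1) still holds, because $\rho$ propagates the value 1, and $\tau_q$ gives equal values to the two ends of every soft constraint outside $R_q$. So, for $q\in W$, the set $R_q$ is a correction set if and only if $q\notin S$. Apply Proposition 9 with $N=|W|=\Omega(m^{r-1})$. ∎

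**Proposition 11.** *If $\Gamma$ is not 0-valid, 1-valid, bijunctive, affine or IHSB, then $\mathrm{size}_\Gamma(m,k)=\Omega_k(m^{k-1})$.*

*Proof.* Assume $m>k$. By (P1), (P2) and duality, there are two cases. In the first, every Horn relation is available as a hard constraint. In the second, the relations of $\Gamma$ are closed under complementing all coordinates, and every relation with this property is available.

Choose $\rho\in\Gamma$ without the all-0 tuple, and choose $t\in\rho$. Soft constraint $\ell$ applies $\rho$ with $x_\ell$ in the coordinates where $t$ is 1, and with a common variable $y$ elsewhere. When $y=0$, it is equivalent to $x_\ell=1$.

For a family $S$ of $k$-subsets of $[m]$, consider the Horn relation
$$H_S=\neg y\wedge\bigwedge_{Q\in S}\ \bigvee_{\ell\notin Q}\neg x_\ell .$$
In the first case the hard constraint is $H_S$. In the second it is the union of $H_S$ and the set of its complemented tuples. Models can then be complemented, so we may again assume $y=0$.

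In both cases, a $k$-set $R$ is a correction set if and only if setting $x_\ell=0$ exactly on $R$ satisfies $H_S$. This holds if and only if $R\notin S$. Apply Proposition 9 with $N=\binom mk$. ∎

The last bound shows that exponential dependence on $k$ in Theorem 1 is necessary. Selecting a leaf of a binary tree by deletions is a familiar device in fault tolerance (cf. [5]).

**Proposition 12.** *Let $\Gamma$ be bijunctive, and not 0-valid, 1-valid, flat or affine. Then $\mathrm{size}_\Gamma(2^{h+2},2h)=\Omega(2^h)$.*

*Proof.* Each relation is the conjunction of its unary and binary projections. A binary projection is a conjunction of units, an equality, a disequality or a 2-clause. Since $\Gamma$ is not affine, some projection is a 2-clause $C$. Let $(a,b)$ be the pair it forbids. As $C$ is not closed under complementation, the identity is the only unary polymorphism. Every polymorphism therefore preserves $\{0\}$ and $\{1\}$, and by (P1) hard constraints can fix a variable to either value.

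A *link* from $x$ to $y$ is a gadget with private auxiliary variables and one soft constraint. It allows $00$ and $11$ and forbids $10$, and it allows every pair once the soft constraint is removed. Since $\Gamma$ is not flat, one of the following gives a link:

- a soft equality or implication;
- a soft $x\ne w$ together with a hard $w\ne y$;
- a soft $(\neg x\vee\neg w)$ together with a hard $(w\vee y)$.

Take two complete binary trees of depth $h$, with a variable at each node, and fix their roots to $a$ and $b$. Place a link on each edge, directed so that the value of the root propagates downwards. This uses fewer than $2^{h+2}$ soft constraints. Let $S$ be a set of pairs $(u,v)$, with $u$ a leaf of the first tree and $v$ a leaf of the second. Add the hard constraint $C(u,v)$ for each such pair.

Let $R_{u,v}$ consist of the $2h$ links that branch off the paths from the roots to $u$ and $v$. After their removal, the nodes on these paths are forced to the value of their root, and all other nodes can take the opposite value. So $R_{u,v}$ is a correction set if and only if $(u,v)\notin S$. Apply Proposition 9 with $N=4^h$. ∎

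### 4.3 The classification

**Theorem 2.** *Let $\Gamma$ be a finite Boolean language.*

*(a) If $\Gamma$ is 0-valid, 1-valid, flat, affine or bijunctive, then $\mathrm{size}_\Gamma(m,k)\le f(k)\log^3m$.*

*(b) Otherwise, if $\Gamma$ is IHSB of width $r$, then $r\ge3$, and for every fixed $k\ge r$,*
$$\Omega(m^{r-2})\le\mathrm{size}_\Gamma(m,k)\le f(k)\,m^{r-2}\log^3m .$$

*(c) Otherwise, for every fixed $k\ge2$,*
$$\Omega_k(m^{k-1})\le\mathrm{size}_\Gamma(m,k)\le O_k(m^{k-1}\log m).$$

*The LCNFs that give the upper bounds in (a) and (b) are constructible.*

*Proof.* Proposition 2 turns each sketch into an LCNF. Part (a) then follows from Theorem 1 and Propositions 5 and 6. An IHSB language of width at most 2 is bijunctive, so part (b) follows from Propositions 7 and 10. Part (c) follows from Propositions 8 and 11. ∎

**Theorem 3.** *The function $\mathrm{size}_\Gamma(m,k)$ is bounded by a polynomial in $k$ and $\log m$ if and only if $\Gamma$ is 0-valid, 1-valid, flat or affine.*

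*Proof.* Sufficiency follows from Propositions 2, 5 and 6. Proposition 12 excludes the other languages of case (a), and Theorem 2 excludes cases (b) and (c). ∎

The boundary of case (a) depends neither on the restriction to ternary output nor on the presence of hard constraints.

**Corollary 1.** *Let $\Gamma$ be outside case (a). For some fixed $k$, $\Omega(m)$ labelled clauses are needed in the worst case, even if clauses of any length are allowed. If moreover the input has no hard constraints, $m^{\Omega(1)}$ are needed.*

*Proof.* We first use the matching argument of Aharoni and Linial [1]. If an LCNF has more variables than clauses, take an inclusion-minimal set $X$ of variables that occurs in fewer than $|X|$ clauses. Hall's theorem, applied to $X$ minus one element, matches all these clauses to distinct variables of $X$. They can thus be satisfied without affecting the other clauses, and deleting them preserves the correction sets.

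Repeating this step, we may assume that an LCNF of size at most $s$ has at most $s$ variables. It is then described by $O(s(m+s))$ bits. Proposition 10 with $k=r$ and Proposition 11 with $k=2$ construct $2^{\Omega(m^2)}$ inequivalent formulas. Hence $s=\Omega(m)$.

These formulas can be written with $m^{O(1)}$ constraints. This is clear for Proposition 10. For Proposition 11, split $H_S$ into $O(m^3)$ ternary Horn clauses using auxiliary variables, and apply (P1) to each clause. In the second case of that proof, omit $\neg y$ and first replace each clause by the complementation-closed relation, with the extra coordinate $y$, that agrees with it when $y=0$.

Now make every hard constraint soft, with a new label. Erasing the new labels from a $k$-equivalent LCNF gives one that is $k$-equivalent to the original formula. This proves the second claim. ∎

The boundary differs from that of fixed-parameter tractability. By [14], deciding whether a correction set of size at most $k$ exists is W[1]-hard for the language consisting of the two units and $(x=y)\wedge(z=w)$, which lies in case (a). The same problem is fixed-parameter tractable for units, implications and negative 3-clauses, which lie in case (b).

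## 5 Conclusion

We asked how small a ternary LCNF can be while keeping all MCSes of size at most $k$. For 2-CNF inputs and fixed $k$ the answer is polylogarithmic in the number of soft clauses, whereas resolution and clause elimination can be forced to leave linearly many. For every finite Boolean language and all sufficiently large fixed $k$, we determined the optimal exponent of $m$.

Three cases remain open: the exponent in case (b) when $k<r$, the exponents when output clauses may be arbitrarily long, and the dependence on $k$ for 2-CNF, which lies between $2^{\Omega(k)}$ and $2^{O(k^4\log k)}$. The constructions have not been implemented, and their constants are large. Example 1 suggests a practical special case, namely replacing chains of soft implications by binary encodings of the position at which they break.
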